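# A Short Convergence Proof for the Convex Acceleration of Newton's Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the Ezquerro–Hernández convergence theorem for the super-Halley method in Banach spaces, with the same error bound. The assumptions are of Kantorovich type: the second derivative is Hölder continuous with exponent $p\ge0$, a scalar majorant has two positive roots (possibly equal), and, if $p<1$, the third derivative is also majorized. The proof applies twice an elementary comparison of Newton steps for quadratic operators. It needs no preliminary study of the scalar iteration, no bound on the degree of logarithmic convexity, and no residual identity special to the method.

**Key Words.** Super-Halley method, semilocal convergence, quadratic operators, majorant functions.

## 1. Introduction

Let $X$, $Y$ be Banach spaces, let $\Omega_0\subseteq X$ be open and convex, and let $F:\Omega_0\to Y$ be twice Fréchet differentiable. For the equation

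$$F(x)=0, \tag{1}$$

the convex acceleration of Newton's method, also called the super-Halley method, reads

$$x_{n+1}=x_n-\big[I+\tfrac12L_F(x_n)(I-L_F(x_n))^{-1}\big]F'(x_n)^{-1}F(x_n),\qquad n\ge0. \tag{2}$$

Here, the linear operator

$$L_F(x)=F'(x)^{-1}F''(x)F'(x)^{-1}F(x)$$

is the degree of logarithmic convexity of $F$.

Ezquerro and Hernández (Ref. 1, Theorem 4.1) proved that (2) converges to a solution of (1), and that its error is bounded by the error of the same method applied to a scalar majorant $g$. Their assumptions, listed in Section 3, include a Hölder condition on $F''$ and, for exponents below one, a bound on $F'''$. Our purpose is to prove this theorem more simply.

The proof in Ref. 1 follows Altman and Yamamoto (Refs. 2 and 3) and has three parts. First, the scalar iteration is studied by differentiating its iteration function, which calls for control of $L_g$ and $L_{g'}$. Second, $L_F$ and $(I-L_F)^{-1}$ are estimated. Third, a closed formula for $F(x_{n+1})$ is compared with one for $g(t_{n+1})$, using a different remainder in each range of the Hölder exponent. Related theorems are due to Gutiérrez and Hernández (Refs. 4 and 5). The later majorant analysis of Halley's method by Ling and Xu (Ref. 6) has the same three parts.

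We replace these parts by one observation and a Taylor estimate. A step of (2) consists of two Newton steps for the quadratic Taylor polynomial of $F$, and each of them preserves domination by a scalar quadratic. The scalar and vector sequences are then constructed in a single induction, in which $L_F$ and $L_g$ do not appear.

The ingredients have precedents. The interpretation of (2) as two Newton steps is known; we recall it from the work of Gundersen and Steihaug (see Ref. 7). Lemma 2.2 is the quadratic case of Kantorovich's majorant argument (Ref. 8), arranged as an invariance statement in the manner of Ferreira and Svaiter (Ref. 9). The case $j=2$ of Lemma 3.1 is a variant of the majorant condition of Ref. 6, where the scalar Taylor polynomial is also used, to bound the degree of logarithmic convexity. Our contribution is to carry the comparison through the intermediate Newton point, which we have not seen done in earlier proofs.

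Sections 2 and 3 contain the whole proof. Section 4 deduces the complex-plane theorem of Ref. 1, and Section 5 gives an example.

## 2. Newton Steps for Quadratic Operators

By a quadratic operator we mean a continuous polynomial $Q$ of degree at most two, so that $Q''$ is a constant symmetric bilinear map. If $Q'(y)$ is invertible, the Newton step from $y$ leads to $y^+=y+h$, where $h=-Q'(y)^{-1}Q(y)$. Expanding $Q$ about $y$ gives

$$Q(y^+)=\tfrac12Q''(h,h),\qquad Q'(y^+)=Q'(y)+Q''h. \tag{3}$$

**Lemma 2.1.** Let $Q$ be the second-order Taylor polynomial of $F$ at $x_n$. If two successive Newton steps for $Q$ from $x_n$ are defined, then so is (2), and they lead to $x_{n+1}$.

**Proof.** Put $A=F'(x_n)$, $L=L_F(x_n)$, and $h=-A^{-1}F(x_n)$. Then $Q''h=-AL$, and (3) becomes

$$Q(x_n+h)=-\tfrac12ALh,\qquad Q'(x_n+h)=A(I-L).$$

Thus, $I-L$ is invertible, and the second step ends at $x_n+h+\tfrac12(I-L)^{-1}Lh=x_{n+1}$. □

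For an operator $U$ acting in $X$ and a real function $\varphi$, we write $(U,y)\prec(\varphi,s)$ if

$$\|U(y)\|\le\varphi(s),\qquad \|U'(y)-I\|\le1+\varphi'(s),\qquad \|U''(y)\|\le\varphi''(s).$$

**Lemma 2.2.** Let $Q:X\to X$ and $q:\mathbb R\to\mathbb R$ be quadratic, with $(Q,y)\prec(q,s)$. Suppose that, for some $r>s$,

$$q(s)+q'(s)(r-s)<0. \tag{4}$$

Then the Newton steps $y\mapsto y^+$ for $Q$ and $s\mapsto s^+$ for $q$ are defined, and

$$s+q(s)\le s^+<r,\qquad \|y^+-y\|\le s^+-s,\qquad (Q,y^+)\prec(q,s^+).$$

**Proof.** Domination gives $q(s)\ge0$ and $q'(s)\ge-1$. By (4), $q'(s)<0$, and $\delta=-q(s)/q'(s)$ satisfies $q(s)\le\delta<r-s$.

Since $\|Q'(y)-I\|\le1+q'(s)<1$, the Neumann series shows that $Q'(y)$ is invertible, with

$$\|Q'(y)^{-1}\|\le-1/q'(s). \tag{5}$$

Hence, $\|y^+-y\|\le\delta$. Using (3) for both $Q$ and $q$, we find

$$\|Q(y^+)\|\le\tfrac12q''\delta^2=q(s^+),$$

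$$\|Q'(y^+)-I\|\le1+q'(s)+q''\delta=1+q'(s^+).$$

The second derivatives do not change. □

## 3. Convergence in Banach Spaces

Fix $x_0\in\Omega_0$ and $a,b,k,p\ge0$, and set

$$g(t)=\frac{k\,t^{p+2}}{(p+1)(p+2)}+\frac b2t^2-t+a,\qquad t\ge0.$$

We number the conditions as in Ref. 1. In them, $B$ denotes the closed ball $\overline{B(x_0,r_1)}$, with $r_1$ given by (iv).

(i) $F'(x_0)$ has a bounded inverse $\Gamma_0$.

(ii) $\|\Gamma_0(F''(x)-F''(y))\|\le k\|x-y\|^p$ for $x,y\in B$.

(iii) $\|\Gamma_0F(x_0)\|\le a$ and $\|\Gamma_0F''(x_0)\|\le b$.

(iv) $g$ has two positive roots $r_1\le r_2$, counted with multiplicity, and $B\subset\Omega_0$.

(v) If $p<1$, then $F'''$ exists on $B$, and $\|\Gamma_0F'''(x)\|\le g'''(t)$ whenever $\|x-x_0\|\le t$ and $0<t\le r_1$.

The assumptions of Theorem 4.1 in Ref. 1 imply these. There, (ii) is imposed on all of $\Omega_0$, and $\Omega_0$ must contain $\overline{B(x_0,u)}$, where $u\ge r_1$ is the minimizer of $g$. The bound in (v) is written there as $-g'''(t)/g'(0)$, which is the same because $g'(0)=-1$.

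Replacing $F$ by $\Gamma_0F$ changes neither the solutions of (1) nor the iteration (2). We therefore take $Y=X$ and $F'(x_0)=I$.

By (iv), $g$ is not affine, so it is strictly convex. Consequently,

$$g(s)>0,\qquad g(s)+g'(s)(r_1-s)<g(r_1)=0,\qquad 0\le s<r_1. \tag{6}$$

Applied to $g$, the method (2) takes the form

$$t_0=0,\qquad t_{n+1}=t_n-\Big[1+\frac{L_g(t_n)}{2(1-L_g(t_n))}\Big]\frac{g(t_n)}{g'(t_n)}. \tag{7}$$

Conditions (ii) and (v) enter only through the next lemma.

**Lemma 3.1.** Assume (i)–(v). Let $\|x-x_0\|\le t\le r_1$, and let $Q$, $q$ be the second-order Taylor polynomials of $F$ at $x$ and of $g$ at $t$. Whenever $\|y-x\|\le s-t$ and $s\le r_1$,

$$\|(F-Q)^{(j)}(y)\|\le(g-q)^{(j)}(s),\qquad j=0,1,2. \tag{8}$$

**Proof.** We may suppose that $s>t$. If $p\ge1$, the case $j=2$ follows from (ii), because $(s-t)^p\le s^p-t^p$. If $p<1$, inequality (8) holds with $j=3$, by (v).

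It remains to descend from $j+1$ to $j\le2$. For $0<\theta\le1$, the points $y_\theta=x+\theta(y-x)$ and $s_\theta=t+\theta(s-t)$ satisfy the same conditions as $y$ and $s$. So the case $j+1$ gives

$$\Big\|\frac{d}{d\theta}(F-Q)^{(j)}(y_\theta)\Big\|\le(g-q)^{(j+1)}(s_\theta)(s-t)=\frac{d}{d\theta}(g-q)^{(j)}(s_\theta).$$

The two functions being differentiated are continuous on $[0,1]$ and vanish at $\theta=0$. The mean-value inequality now yields (8). □

**Theorem 3.1.** Under (i)–(v), the sequences (2) and (7) are well defined, and $t_n$ increases to $r_1$. The iterates $x_n$ stay in $B$ and converge to a solution $x^*\in B$ of (1). For every $n\ge0$,

$$\|x_{n+1}-x_n\|\le t_{n+1}-t_n,\qquad \|x^*-x_n\|\le r_1-t_n.$$

**Proof.** We show by induction that $x_n$ and $t_n$ are defined and satisfy

$$\|x_n-x_0\|\le t_n<r_1,\qquad (F,x_n)\prec(g,t_n). \tag{9}$$

For $n=0$, this follows from (iii) and $F'(x_0)=I$.

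Assume (9), and let $Q$, $q$ be the second-order Taylor polynomials of $F$ at $x_n$ and of $g$ at $t_n$. Then $(Q,x_n)\prec(q,t_n)$. By (8), $q\le g$ and $q'\le g'$ on $[t_n,r_1]$. In view of (6), condition (4) therefore holds with $r=r_1$ at every $s\in[t_n,r_1)$.

We can thus apply Lemma 2.2 twice. By Lemma 2.1, the points reached are $x_{n+1}$ and $t_{n+1}$, and so

$$t_n+g(t_n)\le t_{n+1}<r_1,\qquad \|x_{n+1}-x_n\|\le t_{n+1}-t_n, \tag{10}$$

$$(Q,x_{n+1})\prec(q,t_{n+1}). \tag{11}$$

Adding the three inequalities (8), with $y=x_{n+1}$ and $s=t_{n+1}$, to the three inequalities (11) gives $(F,x_{n+1})\prec(g,t_{n+1})$. Together with (10), this completes the induction.

By (10), the sequence $\{t_n\}$ is increasing and bounded, and $g(t_n)\to0$. By (6), its limit is $r_1$. Summing the second estimate in (10), we see that $x_n$ tends to a point $x^*\in B$ with $\|x^*-x_n\|\le r_1-t_n$. Finally, $\|F(x_n)\|\le g(t_n)\to0$, so $F(x^*)=0$. □

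This proves Theorem 4.1 of Ref. 1. That theorem refers to *the* solution in $B$, although its proof does not discuss uniqueness. The same two Newton steps supply it.

**Proposition 3.1.** Under (i)–(v), $x^*$ is the only solution of (1) in $B$.

**Proof.** Let $z\in B$ be a solution. It suffices to prove that $\|z-x_n\|\le r_1-t_n$ for all $n$. This is clear for $n=0$. If it holds for $n$, and $Q$, $q$ are as above, then (8) gives $\|Q(z)\|\le-q(r_1)$. For each of the two Newton steps, expansion about $y$ and $s$ gives

$$Q'(y)(z-y^+)=Q(z)-\tfrac12Q''(z-y,z-y),$$

$$q'(s)(r_1-s^+)=q(r_1)-\tfrac12q''\cdot(r_1-s)^2.$$

By (5), the bound $\|z-y\|\le r_1-s$ therefore implies $\|z-y^+\|\le r_1-s^+$. Two applications give the claim for $n+1$. □

**Remark 3.1.** The residual formula of Ref. 1 contains the term

$$\tfrac18F''(x_n)\big[L_F(x_n)(I-L_F(x_n))^{-1}F'(x_n)^{-1}F(x_n)\big]^2.$$

This is the quantity $\tfrac12Q''(h,h)$ in (3) for the second Newton step, which explains why we never have to compute it. Similarly, the invertibility of $I-L_F(x_n)$ comes from (5) at the intermediate point.

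## 4. Convergence in the Complex Plane

The next statement is Theorem 3.1 of Ref. 1, with $k=Mb^2$ and without condition (C4) of that paper. We make explicit the inclusion of the disk in the domain, which is presupposed there by condition (C5).

**Corollary 4.1.** Let $p=1$ and $k>0$. Suppose that $g$ has two positive roots $r_1\le r_2$, and let $u$ be its minimizer. Let $f$ be holomorphic on an open convex set $D\supset\overline{B(z_0,r_1)}$, with $f'(z_0)\ne0$. Assume that

$$|f(z_0)/f'(z_0)|\le a,\qquad |f''(z)/f'(z_0)|\le b\quad\text{for }z\in D,$$

$$|L_{f'}(z)|\le-L_{g'}(r_1)\quad\text{for }|z-z_0|\le r_1.$$

Then the super-Halley iterates $z_n$ are well defined and converge to a zero $z^*$ of $f$, with $|z^*-z_n|\le r_1-t_n$. There is no other zero in $\overline{B(z_0,u)}\cap D$.

**Proof.** Normalize $f'(z_0)=1$. For $|z-z_0|\le r_1$, the last assumption reads

$$|f'(z)f'''(z)|\le-k\,g'(r_1)\,|f''(z)|^2/g''(r_1)^2.$$

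On this disk, $|f''|\le b\le g''(r_1)$ and $|f'|\ge1-br_1>-g'(r_1)\ge0$. Hence, $|f'''|\le k$ there, so (ii) holds and Theorem 3.1 applies.

On the convex set $\overline{B(z_0,u)}\cap D$, we have $|f'-1|\le bu=1-ku^2/2<1$. Thus, $f$ is injective on that set. □

## 5. Numerical Example

**Example 5.1.** Take $X=Y=\mathbb R$, $x_0=0$, and

$$F(x)=x^3/3-x+2/3=(x-1)^2(x+2)/3.$$

Conditions (i)–(v) hold with $a=2/3$, $b=0$, $k=2$, and $p=1$. Here, $g=F$ and $r_1=r_2=1$. Thus, $x_n=t_n$, and both estimates of Theorem 3.1 are equalities.

The first iterate is $t_1=2/3$, where $g$, $g'$, $g''$ take the values $8/81$, $-5/9$, $4/3$. The two Newton steps for the Taylor polynomial at $t_1$ have lengths $8/45$ and $128/1935$, and so $t_2=1762/1935$. Formula (7), with $L_g(t_1)=32/75$, gives the same value.
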